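# The Instability of Sparse Algorithms is Removable: An Imitation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lasso, best subset selection and other sparse algorithms are not uniformly stable. We determine, up to a logarithmic factor, how much they must be changed to become stable. Consider any algorithm that minimizes a bounded empirical loss, possibly with a small penalty, over a class of Rademacher complexity at most $\sqrt{D/n}$. We construct a randomized *imitation* that selects from the same class and has uniform stability $\beta$, even in total variation. Under every distribution, the losses of the two algorithms at a new point differ in mean square by $\tilde O(\sqrt{D/n}/\beta)$. No convexity, margin or design condition is needed. For a finite class, with $D$ its log-cardinality, the imitation can be made $\beta$-differentially private. A matching lower bound holds for every class of binary classifiers.

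**Index Terms**—Stability, Sparsity, Empirical Risk Minimization, Differential Privacy

## 1 Introduction

Many regression and classification methods minimize an empirical loss over a set of simple models. Best subset selection searches among weight vectors with few non-zero entries, and Lasso [1] searches an $\ell_1$ ball. One would also like such methods to be *uniformly stable* [2], meaning that no single sample has much effect on the result, whatever the data set.

Xu, Caramanis and Mannor [3] proved that they are not. They duplicate the features, so that a sparse algorithm faces a tie, and then let one sample break it. They conclude that sparsity must be traded against stability, and ask which forms of stability remain available to sparse algorithms.

In this paper we ask how deep this instability goes. *Is there a uniformly stable algorithm that, given the same data, returns an equally sparse model with almost the same behavior on new points?* Equal accuracy is not enough here. Many different models can have the same risk, and the sampling noise then decides which one is selected. A stable imitation has to reproduce that decision without knowing the distribution.

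We show that such an imitation exists for every empirical risk minimizer with a bounded loss, sparse or not. Let $\beta$ be its stability, $\delta$ its disagreement with the original algorithm, and $D$ the complexity of the class. Up to logarithmic factors, we attain

$$\beta\cdot\delta\;\asymp\;\sqrt{D/n}.$$

For binary classification, with $D$ the VC dimension, no algorithm does better. For fixed $\beta$ and $\delta$, a sample of size $O(D\log^6 (2D))$ suffices. Thus an empirical risk minimizer can be stabilized almost as soon as its class can be learned.

Earlier work falls into three groups. The first constructs stable or private algorithms with small *risk* [4], [5], [6], [7]. These need not agree with any prescribed algorithm, and private training can produce conflicting predictions at equal accuracy [8].

The second establishes weaker forms of stability. Near-minimizers are close to each other on typical samples, for Donsker classes [9] and for convex least squares [10]. Bagging is stable on average over the deleted sample [11].

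The third converts a given estimator into a private one. The support of Lasso can be released under conditions on the design and the signal [12], [13]. General conversions [14], [15], [16] guarantee an error comparable to the effect of changing about $D/\beta$ samples. However, the winner among $e^D$ independent and equally good models leads by only about $\sqrt{n/D}$ samples. These guarantees therefore require $n\gtrsim D^3/\beta^2$ for our task, whereas we need $n\gtrsim D/\beta^2$, up to logarithms.

Our construction gradually builds a private, noisy record of the losses of the winning model. Each step is an exponential mechanism [17] whose weights form a sequential normalized maximum likelihood code [18], [19]. Bounds on such normalizing constants by the supremum of a random process are known in coding and in mean-field theory [20], [21], [22], and Lemma 4 below is of this kind. The gradual reinforcement resembles stochastic localization, as used in [21]. The new step is to let the rounds double in size, so that each round protects the winner against the noise of the next.

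Section 2 contains the definitions. Section 3 proves the imitation theorem for finite classes. Section 4 extends it to arbitrary classes and proves the lower bound. Section 5 gives examples, and Section 6 concludes.

**Notations:** Boldface letters denote vectors, and $u_i$ is the $i$th entry of $\mathbf u$. For $U\subseteq\{1,\dots,n\}$ we write $\|\mathbf u\|_U^2=\frac1n\sum_{i\in U}u_i^2$, and we omit $U$ when it contains every index. The variables $\sigma_i$ are independent uniform signs. The relative entropy between two Bernoulli laws is $\mathrm{kl}(q\|q')$. The letters $c$ and $C$ denote positive absolute constants.

## 2 Setup and Assumptions

Let $\mathcal Z$ be the sample space and $\mathcal W$ the set of candidate solutions, for instance the $k$-sparse vectors in $\mathbb R^m$. An algorithm $\mathbb L$ maps a training set $S=(z_1,\dots,z_n)$ to a solution $\mathbb L_S\in\mathcal W$. Given a loss $l$ and a distribution $\mu$, we write $R(\mathbf w)=\mathbb E_{z\sim\mu}l(\mathbf w,z)$ for the risk and $\hat R_S(\mathbf w)$ for the average loss on $S$.

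*Assumption 1:* (i) The loss takes values in $[0,1]$. For some penalty $r:\mathcal W\to[0,\rho]$, the solution $\mathbb L_S$ minimizes

$$F_S(\mathbf w)=n\hat R_S(\mathbf w)+n\,r(\mathbf w).$$

(ii) There is a number $D\ge1$ such that, for all $b\le n$ and all $z_1,\dots,z_b\in\mathcal Z$,

$$\mathbb E\sup_{\mathbf w\in\mathcal W}\sum_{i=1}^b\sigma_i\,l(\mathbf w,z_i)\le\sqrt{Db}.$$

Part (i) allows any rule for breaking ties. Constrained minimization has $\rho=0$. Part (ii) holds with $D=\max(1,\ln|\mathcal W|)$ for a finite class, and with $D=CV$ for the classification error on a class of VC dimension $V\geq1$ [23]. The class and the penalty may depend on $n$. For infinite $\mathcal W$, we assume that the maxima and minima below are attained and can be selected measurably.

We use three notions of stability. Two training sets are *neighbors* if they differ in one sample.

*Definition 1:* A randomized algorithm $\mathbb M$ has the following properties if the stated inequality holds for all neighbors $S,S'$, all $z\in\mathcal Z$ and all sets $E$ of outputs.

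(a) *Uniform stability* $\beta$: $\;|\mathbb E\,l(\mathbb M_S,z)-\mathbb E\,l(\mathbb M_{S'},z)|\le\beta$.

(b) *Total variation stability* $\beta$: $\;|\Pr(\mathbb M_S\in E)-\Pr(\mathbb M_{S'}\in E)|\le\beta$.

(c) $\beta$-*differential privacy* [24]: $\;\Pr(\mathbb M_S\in E)\le e^\beta\Pr(\mathbb M_{S'}\in E)$.

Here (c) implies (b), and (b) implies (a). Under (b), two runs on neighboring data can be coupled to return the same solution, and hence the same selected features, with probability at least $1-\beta$. In [2] and [3] a sample is deleted rather than replaced. Our algorithms are symmetric in the samples, so deletion is covered by padding a set of size $n-1$ with a fixed point.

We next define what it means to imitate an algorithm.

*Definition 2:* Let $d_\mu(\mathbf w,\mathbf w')^2=\mathbb E_{z\sim\mu}\big(l(\mathbf w,z)-l(\mathbf w',z)\big)^2$. The *disagreement* of $\mathbb M$ with $\mathbb L$ is

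$$\mathrm{dis}_\mu(\mathbb M,\mathbb L)=\mathbb E\,d_\mu(\mathbb M_S,\mathbb L_S)^2,$$

where both algorithms receive the same $S\sim\mu^n$.

For the binary classification error, this is the probability that the two algorithms give different labels to a new point.

Finally, we recall two standard tools [23]. Symmetrization bounds the expected supremum of a centered i.i.d. sum by twice the expected supremum of the corresponding sum with random signs. The contraction principle states that $\mathbb E\sup_{\mathbf x}\sum_i\sigma_i\phi(x_i)\le L\,\mathbb E\sup_{\mathbf x}\sum_i\sigma_ix_i$ when $\phi$ is $L$-Lipschitz. For $b\le n$ independent samples from $\mu$, they give

$$\mathbb E\sup_{\mathbf w}\sum_{i=1}^b\big(R(\mathbf w)-l(\mathbf w,z_i)\big)\le2\sqrt{Db},\tag{1}$$

$$\mathbb E\sup_{\mathbf w,\mathbf w'}\Big[d_\mu(\mathbf w,\mathbf w')^2-\frac1b\sum_{i=1}^b\big(l(\mathbf w,z_i)-l(\mathbf w',z_i)\big)^2\Big]\le8\sqrt{\frac Db}.\tag{2}$$

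## 3 The Main Theorem

For a finite class, the imitation satisfies the strongest of the three notions. Throughout, $\Lambda=\log_2(2+\beta^2n)$.

*Theorem 1:* Let $\mathcal W$ be finite, let $\mathbb L$ satisfy Assumption 1(i), and put $D=\max(1,\ln|\mathcal W|)$. For every $\beta\in(0,1]$ there is a $\beta$-differentially private algorithm $\mathbb M$ with values in $\mathcal W$ such that, for every distribution $\mu$,

$$\mathrm{dis}_\mu(\mathbb M,\mathbb L)\le\frac{C\Lambda^3}{\beta}\sqrt{\frac Dn}+2\rho^2,\tag{3}$$

$$\mathbb E\,R(\mathbb M_S)\le\min_{\mathbf w}R(\mathbf w)+\rho+3\sqrt{\frac Dn}+\frac{C\Lambda D}{\beta n}.\tag{4}$$

Whenever (3) is non-trivial, the last term of (4) is $O(\sqrt{D/n})$. The imitation then also keeps the usual excess risk rate.

We describe the algorithm and then prove five lemmas. The lemmas use only Assumption 1, and do not require $\mathcal W$ to be finite.

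### 3.1 The algorithm

Set

$$T=\lceil\Lambda\rceil\ge2,\qquad a=\frac{\beta}{20(T+1)},\qquad\gamma=\sqrt{\frac Dn},\qquad\eta=\frac\gamma a.$$

For $1\le t\le T$ let $p_t=2^{t-T-3}$. Thus $p_T=1/8$ and $a^2np_1\le1/4$. Define the excess objective and the centered losses by

$$e_S(\mathbf w)=F_S(\mathbf w)-F_S(\mathbb L_S)\ge0,\qquad u_i(\mathbf w)=l(\mathbf w,z_i)-\hat R_S(\mathbf w).$$

Note that $|u_i|\le1$ and $\sum_iu_i=0$. For $v\in[-1,1]$ let

$$\pi_t(v)=\frac{p_te^{av}}{1-p_t+p_te^{av}}\in\Big[\frac{p_t}2,\,2p_t\Big].$$

Each candidate $\mathbf w$ defines a random marking of the indices in $T$ rounds. An index is *live* in round $t$ if it was not marked earlier. In that round, each live index $i$ is marked independently with probability $\pi_t(u_i(\mathbf w))$. Let $Q_{\mathbf w}(B_1,\dots,B_t)$ be the probability that the first $t$ rounds mark the sets $B_1,\dots,B_t$. Define

$$H_t(\mathbf w)=e^{-3a\,e_S(\mathbf w)}\,Q_{\mathbf w}(B_1,\dots,B_t),\qquad H_t^*=\max_{\mathbf w}H_t(\mathbf w).$$

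The algorithm $\mathbb M$ has two steps.

1) For $t=1,\dots,T$, draw $B_t$ among the subsets of the live indices, with probability proportional to $H_t^*$.
2) Output $\mathbf w\in\mathcal W$ with probability proportional to $H_T(\mathbf w)$.

Let $\mathbf w_t$ maximize $H_t$. Let $K_t$ be the probability, given $S$, that Step 1 produces $B_1,\dots,B_t$. The normalizing constant in round $t$ is at least $\sum_{B_t}H_t(\mathbf w_{t-1})=H_{t-1}^*$, and $H_0^*=1$. Multiplying the conditional probabilities gives

$$K_t\le H_t^*=H_t(\mathbf w_t).\tag{5}$$

### 3.2 Analysis

The first lemma gives stability.

*Lemma 1:* Fix $\mathbf w$ and $B_1,\dots,B_t$. Replacing one sample changes $-3aF_S(\mathbf w)+\ln Q_{\mathbf w}(B_1,\dots,B_t)$ by at most $5a$.

*Proof:* The first term changes by at most $3a$. Regard the second as a function of $\mathbf u\in[-1,1]^n$. Its derivative in $u_i$ is

$$a\sum_s\big(\mathbf 1\{i\in B_s\}-\pi_s(u_i)\big),$$

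where the sum is over the rounds $s\le t$ in which $i$ is live. An index is marked at most once, and $\sum_s2p_s\le1/2$, so this derivative lies in $[-a/2,a]$. Replacing a sample changes $\mathbf u$ by at most $2$ in $\ell_1$ norm. □

The next lemma says that a near-minimizer cannot have unusually large loss on a prescribed set of samples. It is a quantitative relative of the isolation property in [9]. What matters is that the bound is linear in $|I|$.

*Lemma 2:* For every fixed $I\subseteq\{1,\dots,n\}$ and $S\sim\mu^n$,

$$\mathbb E\max_{\mathbf w}\Big[\sum_{i\in I}u_i(\mathbf w)-e_S(\mathbf w)\Big]\le2\gamma|I|.$$

*Proof:* Let $b=|I|$. If $b\in\{0,n\}$, the maximum is zero. Otherwise, let $\hat R_I$ and $\hat R_{I^c}$ be the average losses on $I$ and on its complement. Then

$$\sum_{i\in I}u_i=(n-b)(\hat R_S-\hat R_{I^c})=\frac{b(n-b)}n(\hat R_I-\hat R_{I^c}).$$

By the first equality, $\sum_{i\in I}u_i-\frac{n-b}ne_S$ equals $-(n-b)(\hat R_{I^c}+r)$ plus a term that does not depend on $\mathbf w$. It therefore has a maximizer $\mathbf w'$ that depends only on the samples outside $I$. Since $e_S\ge0$, the maximum in the lemma is at most $\sum_{i\in I}u_i(\mathbf w')$. By the second equality, independence and (1), this has expectation

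$$\frac{b(n-b)}n\,\mathbb E\big[R(\mathbf w')-\hat R_{I^c}(\mathbf w')\big]\le\frac bn\cdot2\sqrt{Dn}=2\gamma b.\qquad\square$$

The marks drawn by the algorithm are dependent. The following lemma compares them with independent ones.

*Lemma 3:* Let $\mathbf N\in[-\theta,1]^n$ be the final value of a finite martingale that starts at $\mathbf 0$ and changes one predetermined coordinate at each step. Let $\boldsymbol\zeta$ have independent, mean-zero entries in $\{-\theta,1\}$. Then $\mathbb E\Psi(\mathbf N)\le\mathbb E\Psi(\boldsymbol\zeta)$ for every convex $\Psi$.

*Proof:* Let $\tilde\Psi(\mathbf x)$ be the expectation of $\Psi$ at a random vertex of the box $[-\theta,1]^n$ with independent coordinates and mean $\mathbf x$. Jensen's inequality gives $\Psi\le\tilde\Psi$. Since $\tilde\Psi$ is affine in each coordinate, no step of the martingale changes its expectation. Hence $\mathbb E\tilde\Psi(\mathbf N)=\tilde\Psi(\mathbf 0)=\mathbb E\Psi(\boldsymbol\zeta)$. □

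Now fix $S$, and reveal the bits $\xi_{ti}=\mathbf 1\{i\in B_t\}$ in lexicographic order of $(t,i)$. Let $q_{ti}$ be the conditional probability, under the algorithm, that $\xi_{ti}=1$ given the earlier bits. It is zero if $i$ is not live.

If $i$ is live, adding it to $B_t$ multiplies every $H_t(\mathbf w)$, and hence $H_t^*$, by a factor in $\frac{p_t}{1-p_t}[e^{-a},e^a]$. Summing over the unrevealed bits of round $t$ shows that the odds of $q_{ti}$ lie in the same interval. Therefore

$$q_{ti}=\pi_t(v_{ti})\quad\text{for some }v_{ti}\in[-1,1].$$

Set $v_{ti}=0$ when $i$ is not live. The vector $\mathbf v_t$ is the loss profile that the algorithm appears to follow in round $t$. We will show that it starts near $\mathbf u(\mathbb L_S)$ and moves little between rounds.

For Bernoulli laws with parameters $q,q'$ and log-odds $x,x'$, we have

$$\ln\frac{\Pr_{q'}(\xi)}{\Pr_q(\xi)}=(x'-x)(\xi-q)-\mathrm{kl}(q\|q'),\qquad\mathrm{kl}(q\|q')=\tfrac12\bar q(1-\bar q)(x-x')^2,\tag{6}$$

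for some $\bar q$ between $q$ and $q'$. The second identity is Taylor's theorem. In particular,

$$\mathrm{kl}\big(\pi_t(v)\|\pi_t(v')\big)\ge a^2p_t(v-v')^2/6.\tag{7}$$

Define

$$\Delta_t(\mathbf w)=\sum_{s\le t}\ \sum_{i\text{ live in round }s}\mathrm{kl}\big(q_{si}\,\|\,\pi_s(u_i(\mathbf w))\big).$$

*Lemma 4:* There are functions $\Gamma_t(S)$ with $\mathbb E\Gamma_t\le8a\gamma np_t$ such that the following holds. For every random $\mathbf w\in\mathcal W$, which may depend on $S$, on all the marks and on additional randomness,

$$\mathbb E\big[\Delta_t(\mathbf w)+a\,e_S(\mathbf w)\,\big|\,S\big]\le\Gamma_t(S)+\mathbb E\Big[\ln\frac{K_t}{H_t(\mathbf w)}\,\Big|\,S\Big].$$

*Proof:* Let $N_{ti}=\sum_{s\le t}(\xi_{si}-q_{si})$ and $X=a\sum_{s\le t}\sum_iv_{si}(\xi_{si}-q_{si})$. Summing the first identity of (6) over the live bits gives

$$\ln\frac{Q_{\mathbf w}(B_1,\dots,B_t)}{K_t}=a\sum_iN_{ti}u_i(\mathbf w)-X-\Delta_t(\mathbf w).$$

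Equivalently,

$$\Delta_t(\mathbf w)+a\,e_S(\mathbf w)=a\Big[\sum_iN_{ti}u_i(\mathbf w)-2e_S(\mathbf w)\Big]-X+\ln\frac{K_t}{H_t(\mathbf w)}.$$

The variable $X$ is a sum of martingale differences, so $\mathbb E[X|S]=0$. Let $\Gamma_t(S)$ be $a$ times the conditional expectation of the maximum of the bracket over $\mathcal W$. This maximum is convex in $\mathbf N_t$. Moreover $\mathbf N_t\in[-\theta,1]^n$, with $\theta=4p_t\le1/2$.

Apply Lemma 3. We can write $\zeta_i=(1+\theta)\mathbf 1\{i\in I\}-\theta$, where $I$ is independent of $S$ and contains each index with probability $\theta/(1+\theta)$. Since $\sum_iu_i=0$ and $1+\theta\le2$, Lemma 2 yields

$$\mathbb E\Gamma_t\le a(1+\theta)\,\mathbb E\max_{\mathbf w}\Big[\sum_{i\in I}u_i(\mathbf w)-e_S(\mathbf w)\Big]\le2a\gamma n\theta.\qquad\square$$

We now show that any candidate that explains the marks is close to the original solution.

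*Lemma 5:* If a random $\mathbf w\in\mathcal W$ satisfies $\mathbb E[\Delta_T(\mathbf w)+a\,e_S(\mathbf w)]\le3a\gamma n$, then

$$\mathbb E\,d_\mu(\mathbf w,\mathbb L_S)^2\le400(T+1)^2\eta+2\rho^2.$$

*Proof:* Write $\hat{\mathbf w}=\mathbb L_S$. Let $U$ be the set of indices that are never marked. They are live in every round. We bound each link of the chain

$$\mathbf u(\hat{\mathbf w}),\ \mathbf v_1,\ \dots,\ \mathbf v_T,\ \mathbf u(\mathbf w).$$

*The first link.* Fix $S$ and let $Z=\sum_{B_1}H_1^*$, so that $K_1=H_1^*/Z$. Lemma 4 with $t=1$ and the candidate $\mathbf w_1$ gives $\ln Z\le\Gamma_1(S)$.

Since $e_S(\hat{\mathbf w})=0$, we have $Q_{\hat{\mathbf w}}\le ZK_1$ as laws of $B_1$. Thus the relative entropy of $Q_{\hat{\mathbf w}}$ with respect to $K_1$ is at most $\ln Z$. Their total variation distance is at most $1-1/Z\le\ln Z$. By the chain rule and (7),

$$\frac{a^2np_1}6\,\mathbb E_{B_1\sim Q_{\hat{\mathbf w}}}\|\mathbf v_1-\mathbf u(\hat{\mathbf w})\|^2\le\ln Z.$$

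The squared norm is at most $4$, so changing the law of $B_1$ to $K_1$ adds at most $4\ln Z$ to its expectation. Averaging over $S$ and using $a^2np_1\le1/4$,

$$\mathbb E\|\mathbf v_1-\mathbf u(\hat{\mathbf w})\|^2\le\Big(\frac6{a^2np_1}+4\Big)8a\gamma np_1\le56\eta.$$

*The middle links.* Let $t\ge2$. Lemma 4 and (5) give $\mathbb E\Delta_t(\mathbf w_t)\le8a\gamma np_t$. On the other hand, by (7) and $p_{t-1}=p_t/2$,

$$\Delta_t(\mathbf w_t)\ge\frac{a^2np_t}{12}\Big(\|\mathbf v_t-\mathbf u(\mathbf w_t)\|_U^2+\|\mathbf v_{t-1}-\mathbf u(\mathbf w_t)\|_U^2\Big).$$

Hence $\mathbb E\|\mathbf v_t-\mathbf v_{t-1}\|_U^2\le192\eta$.

*The last link.* By (7), $p_T=1/8$ and the hypothesis, $\mathbb E\|\mathbf v_T-\mathbf u(\mathbf w)\|_U^2\le144\eta$.

The triangle inequality over the $T+1$ links now gives

$$\mathbb E\|\mathbf u(\mathbf w)-\mathbf u(\hat{\mathbf w})\|_U^2\le192(T+1)^2\eta.\tag{8}$$

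*The marked indices.* We have $\mathbf 1\{i\notin U\}=N_{Ti}+\sum_tq_{ti}\le N_{Ti}+1/2$. Therefore, for all $h_i\ge0$,

$$\sum_ih_i\le2\sum_{i\in U}h_i+2\sum_iN_{Ti}h_i.$$

Take $h_i=(u_i(\mathbf w)-u_i(\hat{\mathbf w}))^2$, and bound the last sum by its supremum over all pairs of candidates. Lemma 3 with $\theta=1$ and the contraction principle bound its expectation by

$$4\,\mathbb E\sup_{\mathbf w',\mathbf w''}\sum_i\sigma_i\big(u_i(\mathbf w')-u_i(\mathbf w'')\big)\le4\big(2\sqrt{Dn}+\sqrt n\big)\le12\gamma n.$$

The term $\sqrt n$ accounts for the centering. Together with (8), this gives

$$\mathbb E\|\mathbf u(\mathbf w)-\mathbf u(\hat{\mathbf w})\|^2\le384(T+1)^2\eta+24\gamma.\tag{9}$$

*The means.* We have $|\hat R_S(\mathbf w)-\hat R_S(\hat{\mathbf w})|\le\min(1,e_S(\mathbf w)/n)+\rho$. Since $\mathbb E\,e_S(\mathbf w)\le3\gamma n$,

$$\mathbb E\big(\hat R_S(\mathbf w)-\hat R_S(\hat{\mathbf w})\big)^2\le6\gamma+2\rho^2.\tag{10}$$

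The left sides of (9) and (10) add up to the expected mean square difference of the two losses on $S$. By (2), passing to $d_\mu^2$ adds at most $8\gamma$. The lemma follows because $\gamma\le\eta$ and $T\ge2$. □

*Proof of Theorem 1:* In each of the $T+1$ draws, the factor $e^{3aF_S(\mathbb L_S)}$ cancels on normalization. By Lemma 1, replacing a sample changes the remaining weights, and their maxima over $\mathbf w$, by a factor of at most $e^{5a}$. Each conditional probability therefore changes by a factor of at most $e^{10a}$. Since $10a(T+1)=\beta/2$, the algorithm is $\beta$-differentially private.

Let $\kappa(\mathbf w)$ be the probability that Step 2 outputs $\mathbf w$. By (5), $\kappa(\mathbf w)\le H_T(\mathbf w)/H_T^*\le H_T(\mathbf w)/K_T$. The expectation of $\ln(K_T/H_T(\mathbb M_S))$ is thus at most the expected entropy of $\kappa$, which is at most $D$. Lemma 4 gives

$$\mathbb E\big[\Delta_T(\mathbb M_S)+a\,e_S(\mathbb M_S)\big]\le a\gamma n+D=(1+\eta)\,a\gamma n.\tag{11}$$

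Recall that $\eta=20(T+1)\gamma/\beta$ and $T+1\le3\Lambda$. If $\eta>1$, then (3) is trivial. Otherwise it follows from (11) and Lemma 5.

Finally, (11) gives $\mathbb E\,e_S(\mathbb M_S)/n\le\gamma+D/(an)$. By (1),

$$\mathbb E\,R(\mathbb M_S)\le\mathbb E\hat R_S(\mathbb M_S)+2\gamma\le\min_{\mathbf w}R(\mathbf w)+\rho+\frac{\mathbb E\,e_S(\mathbb M_S)}n+2\gamma,$$

which proves (4). □

The algorithm $\mathbb M$ does not use the tie-breaking rule of $\mathbb L$. The same algorithm therefore imitates every such rule, including those exploited in [3].

## 4 Generalization to Arbitrary Classes

For infinite classes we keep Step 1 and change the way the solution is read off. We draw a small random subsample, attach synthetic responses to it, and fit those responses. This gives total variation stability, and replaces the cardinality of the class by its Rademacher complexity. The proof is in Appendix A.

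*Theorem 2:* Let $\mathbb L$ satisfy Assumption 1. For every $\beta\in(0,1]$ there is an algorithm $\mathbb M$ with values in $\mathcal W$ and total variation stability $\beta$ such that, for every distribution $\mu$,

$$\mathrm{dis}_\mu(\mathbb M,\mathbb L)\le\frac{C\Lambda^3}\beta\sqrt{\frac Dn}+4\rho^2.$$

Apart from the factor $\Lambda^3$, this cannot be improved for any class of binary classifiers. This remains true if the imitation may use arbitrary classifiers and need only satisfy Definition 1(a).

*Theorem 3:* Let $\mathbb L$ minimize the classification error over a class of $\pm1$-valued functions that shatters $V$ points, where $1\le V\le n$. There is a distribution $\mu$ such that every randomized classification algorithm $\mathbb M$ with uniform stability $\beta\in(0,1/4]$ satisfies

$$\mathrm{dis}_\mu(\mathbb M,\mathbb L)\ge c\min\Big\{1,\ \frac1\beta\sqrt{\frac Vn}\Big\}.$$

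*Proof:* Let the input be uniform on the shattered points, with an independent uniform label. Fix one of these points $\mathbf x$, and condition on the training inputs. Let $N$ be the number of copies of $\mathbf x$, and let $\Sigma$ be the sum of their labels. By shattering, $\mathbb L_S(\mathbf x)=\mathrm{sign}\,\Sigma$ whenever $\Sigma\ne0$.

Put $g(s)=\Pr(\mathbb M_S(\mathbf x)=1\mid\Sigma=s)$. Given $\Sigma=s>0$, flip $s$ uniformly chosen positive labels at $\mathbf x$. The resulting training set has the conditional law given $\Sigma=-s$, so stability gives $g(s)-g(-s)\le\beta s$. For $s\le1/(2\beta)$, the two disagreement probabilities $1-g(s)$ and $g(-s)$ therefore sum to at least $1/2$.

By Stirling's formula, each attainable value $0<s\le2\sqrt N$ has probability at least $c/\sqrt N$. For $N\ge1$, the disagreement at $\mathbf x$ is thus at least

$$\tfrac12\Pr\Big(0<\Sigma\le\frac1{2\beta}\Big)\ge c\min\Big\{1,\frac1{\beta\sqrt N}\Big\}.$$

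Finally, $1\le N\le4n/V$ with probability at least $1-e^{-1}-1/4$. Averaging over the training inputs and over $\mathbf x$ completes the proof. □

For a fixed VC class and a fixed small disagreement, the logarithmic gap disappears: the best attainable stability is exactly of order $n^{-1/2}$.

## 5 Discussion

We first apply the theorems to sparse algorithms. We then examine the usual stabilizers and the role of Assumption 1.

### 5.1 Sparse algorithms

*Example 1 (Best subset selection):* Let $\mathcal W$ consist of the $k$-sparse vectors in $\mathbb R^m$, with the classification error and no penalty. The VC dimension is of order $k\log(em/k)$ [25]. When this is at most $n$ and $\beta\le1/4$, Theorems 2 and 3 show that the least worst-case disagreement of a $\beta$-stable algorithm is

$$\min\Big\{1,\ \frac1\beta\sqrt{\frac{k\log(em/k)}n}\Big\},$$

up to a factor $C\Lambda^3$. The upper bound is attained with $k$-sparse outputs. Allowing dense outputs gains at most this logarithmic factor.

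*Example 2 (Lasso and 1-norm SVM):* Let $\|\mathbf x\|_\infty\le1$, $|y|\le1$ and $\mathcal W=\{\mathbf w:\|\mathbf w\|_1\le1\}$. Take the loss $(y-\mathbf x^\top\mathbf w)^2/4$ or $(1-y\mathbf x^\top\mathbf w)^+/2$. By contraction, Assumption 1(ii) holds with $D=2\ln(2m)$. Theorem 2 therefore applies however strongly the features are correlated.

The final fit in Appendix A depends on $\mathbf w$ only through its predictions on a subsample. We may choose it so that its active columns are linearly independent on that subsample. The imitation then never selects two identical columns, so it identifies redundant features in the sense of [3].

*Example 3 (Finite precision):* Let $\mathcal W$ consist of the $k$-sparse vectors with entries in a grid of $G\ge2$ values that includes zero. Then $\ln|\mathcal W|\le k\ln(mG)$. For any bounded loss, Theorem 1 reproduces best subset selection under differential privacy, with no condition on the design or on the strength of the signal.

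These examples are consistent with [3], because the imitation is randomized and does not select the best element of a fixed preference order. Randomness is needed only to preserve sparsity. In Example 1, the function $\mathbf x\mapsto\Pr(\mathbb M_S(\mathbf x)=1)$ is a deterministic predictor with uniform stability $\beta$. Its mean absolute difference from $\mathbf 1\{\mathbb L_S(\mathbf x)=1\}$ equals $\mathrm{dis}_\mu(\mathbb M,\mathbb L)$.

### 5.2 Other stabilizers and the assumptions

In Examples 4 to 6, the labels are independent uniform signs and the loss is the classification error.

*Example 4 (Subsampling):* Running $\mathbb L$ on a random fraction $\beta$ of the data gives total variation stability $\beta$. Let $\mathcal W$ contain the two constant classifiers. By the central limit theorem, the majority of the subsample differs from that of the full sample with limiting probability $\arccos(\sqrt\beta)/\pi$. This is close to $1/2$ for small $\beta$.

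*Example 5 (One exponential mechanism):* Suppose that we omit the marks and draw $\mathbf w$ with probability proportional to $e^{-\beta F_S(\mathbf w)/2}$. Let each candidate be a single feature. The first feature is constantly $1$, and the other $m-1$ are constantly $-1$. The objective values differ by $O(\sqrt n)$ in probability. If $\beta\sqrt n=o(\ln m)$ as $m,n\to\infty$, the mechanism almost never selects the first feature, whereas $\mathbb L$ selects it about half the time. Theorem 1 needs only $\beta\sqrt n\gg\sqrt{\ln m}\,(\ln\ln m)^3$.

*Example 6 (Minimization is needed):* With the two constant classifiers, let $\mathbb L$ follow the majority if its margin exceeds $n^{2/3}$, and follow the first label otherwise. This algorithm is consistent, but here it follows the first label with probability tending to one. An algorithm with uniform stability $\beta$ agrees with that label with probability at most $(1+\beta)/2$.

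*Example 7 (The penalty term is needed):* Let $\mathcal W=\{0,1\}$ and $\rho\le1$. Set $l(0,z)=0$ and $l(1,z)=\rho\mathbf 1\{z\ne z^*\}$, with $r(0)=\rho(1-\frac1{2n})$ and $r(1)=0$. Then $\mathbb L_S=1$ exactly when $z^*$ occurs in $S$. Take $\mu(z^*)=1/n$, with $n\ge2$. Training sets with zero occurrences and with one occurrence each have probability at least $1/4$, and they can be coupled as neighbors. Hence every $\mathcal W$-valued algorithm with total variation stability $1/2$ has disagreement at least $\rho^2/16$.

## 6 Conclusion

Sparse algorithms can be maximally unstable, but we have shown that each empirical risk minimizer is close to a uniformly stable algorithm over the same class. The cost is governed by $\sqrt{D/n}$, the quantity that also governs generalization. In this sense sparsity helps stability, since it makes $D$ small.

Two questions remain. We do not know whether the factor $\Lambda^3$ can be removed. Also, our construction is explicit but samples from distributions with exponentially large support, and we make no claim of computational efficiency. It would be useful to obtain an imitation from polynomially many calls to an optimizer.

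## Appendix A: Proof of Theorem 2

*Proof:* We keep the notation of Section 3. If $\eta>1$, a constant algorithm satisfies the theorem. Assume therefore that $\eta\le1$, and put $b=\lceil a^2n\rceil$. Since $a^2n=D/\eta^2\ge1$, we have $b\le2a^2n$.

*Construction.* Run Step 1, and independently choose a uniform set $J$ of $b$ indices. Let $\varphi(v)=e^v/(1+e^v)$. For $\mathbf w\in\mathcal W$, let $Q'_{\mathbf w}$ be the product law on $\{0,1\}^J$ whose $j$th bit has mean $\varphi(l(\mathbf w,z_j))$.

Draw $\mathbf y\in\{0,1\}^J$ with probability $K'(\mathbf y)$ proportional to

$$\max_{\mathbf w}H_T(\mathbf w)\,Q'_{\mathbf w}(\mathbf y).\tag{12}$$

Output a maximizer $\tilde{\mathbf w}$ of $Q'_{\mathbf w}(\mathbf y)$, chosen by a rule that sees only the multiset of pairs $(z_j,y_j)$, $j\in J$.

*Stability.* Let $S$ and $S'$ differ at index $i$, and condition on $J$. If $i\notin J$, then $Q'_{\mathbf w}$ and the output rule are the same for both training sets. By Lemma 1, the joint probabilities of the marks and $\mathbf y$ differ by a factor of at most $e^{10a(T+1)}=e^{\beta/2}$. The total variation distance between the outputs is therefore at most

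$$\beta/2+\Pr(i\in J)\le\beta/2+2a^2\le\beta.$$

*Disagreement.* Let $\mathbf w^*$ attain the maximum in (12). The normalizing constant of (12) is at least $H_T^*$, which is at least $K_T$ by (5). Also $Q'_{\mathbf w^*}(\mathbf y)\le Q'_{\tilde{\mathbf w}}(\mathbf y)$. Thus, for both $\mathbf w^\circ=\mathbf w^*$ and $\mathbf w^\circ=\tilde{\mathbf w}$,

$$\frac{K_T}{H_T(\mathbf w^*)}\le\frac{Q'_{\mathbf w^\circ}(\mathbf y)}{K'(\mathbf y)}.\tag{13}$$

Condition on $S$, $J$ and the marks, and reveal the bits $y_j$ in order. Changing $y_j$ from $0$ to $1$ multiplies (12) by a factor in $[1,e]$. The conditional mean of $y_j$ given the earlier bits is therefore $\varphi(v'_j)$ for some $v'_j\in[0,1]$. Let $N'_j=y_j-\varphi(v'_j)$, and define

$$\Delta'(\mathbf w)=\sum_{j\in J}\mathrm{kl}\big(\varphi(v'_j)\,\|\,\varphi(l(\mathbf w,z_j))\big).$$

Since $\varphi(1-\varphi)>1/6$ on $[0,1]$, the identities (6) give

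$$\Delta'(\mathbf w)\ge\frac1{12}\sum_{j\in J}\big(v'_j-l(\mathbf w,z_j)\big)^2\tag{14}$$

and

$$\ln\frac{Q'_{\mathbf w}(\mathbf y)}{K'(\mathbf y)}=\sum_{j\in J}N'_j\,l(\mathbf w,z_j)-\sum_{j\in J}N'_jv'_j-\Delta'(\mathbf w).$$

The second sum has mean zero. By Lemma 3 with $\theta=1$ and Assumption 1(ii), the supremum of the first sum over $\mathbf w$ has mean at most $\sqrt{Db}\le2a\gamma n$. Combining this with (13) and Lemma 4, we obtain

$$\mathbb E\big[\Delta_T(\mathbf w^*)+a\,e_S(\mathbf w^*)+\Delta'(\mathbf w^\circ)\big]\le3a\gamma n\tag{15}$$

for both choices of $\mathbf w^\circ$. Lemma 5 now gives

$$\mathbb E\,d_\mu(\mathbf w^*,\mathbb L_S)^2\le400(T+1)^2\eta+2\rho^2.$$

By (14) and (15),

$$\mathbb E\,\frac1b\sum_{j\in J}\big(l(\tilde{\mathbf w},z_j)-l(\mathbf w^*,z_j)\big)^2\le\frac{24}b\,\mathbb E\big[\Delta'(\tilde{\mathbf w})+\Delta'(\mathbf w^*)\big]\le144\eta.$$

Since $J$ is independent of $S$, we may apply (2) to the samples in $J$. As $\sqrt{D/b}\le\eta$, this gives $\mathbb E\,d_\mu(\tilde{\mathbf w},\mathbf w^*)^2\le152\eta$. By the triangle inequality,

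$$\mathrm{dis}_\mu(\mathbb M,\mathbb L)\le304\eta+800(T+1)^2\eta+4\rho^2.$$

Substituting $\eta=20(T+1)\gamma/\beta$ and $T+1\le3\Lambda$ proves the theorem. □
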